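\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Oracle inequalities for expander designs]{A matching proof of the oracle inequalities for expander designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Expander; Matching; Dual certificate}

\begin{abstract}
We give a short proof of de Castro's bounds on the $\ell_1$-risk and the $\ell_2$-prediction error of the lasso when the design is the adjacency matrix of an unbalanced expander. One matching produces a vector of signs on the rows, and one inner product with this vector gives the required property of the design. The proof does not use the $\mathrm{RIP}_1$ property, does not sort coordinates, and does not decompose a vector into blocks. It improves the constants for the lasso, and it also yields the companion theorem for the Dantzig selector.
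\end{abstract}

\maketitle

\section{Introduction}

A vector with few large coordinates can be estimated from a small number of noisy linear measurements, and expander graphs supply sparse, explicit matrices for this purpose. We work in the model
\[
y=\X\beta^\star+z,\qquad z\sim\mathcal N(0,\sigma^2\mathrm{Id}_n),
\]
where $\X\in\R^{n\times p}$ is known, $p\geq2$, and $\beta^\star\in\R^p$ is arbitrary. The estimators are the lasso \cite{Tib96},
\begin{equation}\label{eq:lasso}
\beta^\ell\in\arg\min_{\beta\in\R^p}\Big\{\tfrac12\norm{y-\X\beta}_2^2+\lambda_\ell\norm\beta_1\Big\},
\end{equation}
and the Dantzig selector \cite{CT07},
\begin{equation}\label{eq:dantzig}
\beta^{\mathrm d}\in\arg\min_{\beta\in\R^p}\Big\{\norm\beta_1\ :\ \norm{\X^\top(y-\X\beta)}_\infty\leq\lambda_{\mathrm d}\Big\}.
\end{equation}
We call $\X$ an \emph{expander design of order $s$} if $\X=\Phi/\sqrt d$, where $\Phi$ is the adjacency matrix of a $(2s,\varepsilon)$-unbalanced expander of left degree $d$ with $\varepsilon\leq1/12$ (Definition~\ref{def:expander}). For $S\subseteq\{1,\dots,p\}$, the vector $\gamma_S$ agrees with $\gamma$ on $S$ and vanishes elsewhere. We write
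\[
\lambda_0=2\sigma\sqrt{\log p},\qquad \eta=\frac1{p\sqrt{2\pi\log p}}.
\]
The main theorem of de Castro \cite{dC14} is the following.

\begin{theorem}\label{thm:intro}
Let $\X$ be an expander design of order $s$ and let $\lambda_\ell=20\sigma\sqrt{\log p}$. With probability greater than $1-\eta$,
\begin{align*}
\norm{\beta^\ell-\beta^\star}_1&\leq4\min_{\abs S\leq s}\Big[1.5\,\lambda_\ell\abs S+\norm{\beta^\star_{S^c}}_1\Big],\\
\norm{\X\beta^\ell-\X\beta^\star}_2&\leq\min_{1\leq\abs S\leq s}\Big[4.8\,\lambda_\ell\sqrt{\abs S}+0.9\,\frac{\norm{\beta^\star_{S^c}}_1}{\sqrt{\abs S}}\Big].
\end{align*}
This holds with or without the factor $\frac12$ in \eqref{eq:lasso}.
\end{theorem}

\noindent It has a counterpart for the Dantzig selector \cite[Theorem 1.2]{dC14}.

\begin{theorem}\label{thm:introD}
Let $\X$ be an expander design of order $s$ and let $\lambda_{\mathrm d}=9\sigma\sqrt{\log p}$. With probability greater than $1-\eta$, the bounds of Theorem~\ref{thm:intro} hold for $\beta^{\mathrm d}$, with $\lambda_{\mathrm d}$ in place of $\lambda_\ell$ and $9$ in place of the leading factor $4$.
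\end{theorem}

We also prove the versions with a general tuning parameter. For these, one convention matters. The lasso is printed in \cite{dC14} without the factor $\frac12$, but the proof there invokes \cite{dC13}, where the factor is present and the noise is independent. We follow \cite{dC13}. Section~\ref{sec:conventions} shows that the general statement is false if either convention is dropped.

\medskip
The difficulty lies in bounding $\norm{\gamma_S}_1$ by a multiple of $\norm{\X\gamma}_2$ plus a small fraction of $\norm\gamma_1$. In \cite{dC14} this is done by the method of Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS08}. One first establishes the $\mathrm{RIP}_1$ property, by ordering the edges and bounding a weighted count of collisions. One then sorts the remaining coordinates of $\gamma$ into blocks, counts the edges from each block to the neighbors of $S$, and charges each block to the preceding one. The textbook treatment \cite[Chapter 13]{FR13} has the same two stages.

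Our proof needs neither stage and never looks at the sizes of the coordinates. Few vertices share many neighbors with $S$, so a single matching gives private neighbors to all of them. We write the sign of $\gamma_j$ on the private neighbors of each $j\in S$, and take the inner product of the resulting vector with $\X\gamma$.

The matching is borrowed from coding theory. Feldman, Malkin, Servedio, Stein and Wainwright \cite{FMSSW07} enlarged a set of errors in this way, and matched the enlarged set, to certify linear programming decoding; see also \cite{DDKW08}. Dimakis, Smarandache and Vontobel \cite{DSV12} transferred such decoding guarantees to basis pursuit through the kernel of the matrix. Our contribution is to turn the matching directly into an inexact dual certificate, in the spirit of \cite{CP11}. It controls all vectors, not only those in the kernel, as noisy regression requires. The passage from there to the estimators is the usual one \cite{BRT09,dC13}, and we give it in full.

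Section~\ref{sec:graphs} recalls expanders and Hall's theorem. Section~\ref{sec:main} contains the proofs; the whole argument for the lasso \eqref{eq:lasso} is Section~\ref{sec:proof}. Section~\ref{sec:conditions} compares conditions and conventions.

\section{Unbalanced expander graphs}\label{sec:graphs}

Take a simple bipartite graph with left vertices $1,\dots,p$ and right vertices $1,\dots,n$, in which each left vertex $j$ has a set $N(j)$ of exactly $d\geq1$ neighbors. Its adjacency matrix $\Phi\in\{0,1\}^{n\times p}$ has $\Phi_{ij}=1$ exactly when $i\in N(j)$. The columns of $\X=\Phi/\sqrt d$ are therefore unit vectors. Put $N(T)=\bigcup_{j\in T}N(j)$.

\begin{definition}\label{def:expander}
The graph is a \emph{$(2s,\varepsilon)$-unbalanced expander} if $\abs{N(T)}\geq(1-\varepsilon)d\abs T$ for every set $T$ of at most $2s$ left vertices.
\end{definition}

\noindent For an expander design of order $s$, this gives
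\begin{equation}\label{eq:expansion}
\abs{N(T)}\geq\tfrac{11}{12}\,d\,\abs T\qquad\text{whenever }\abs T\leq2s.
\end{equation}
The only result we quote is the marriage theorem, applied to $m$ copies of each left vertex.

\begin{lemma}[Hall \cite{Hal35}]\label{lem:hall}
Let $U$ be a set of left vertices and $m$ a positive integer. If $\abs{N(T)}\geq m\abs T$ for all $T\subseteq U$, then there are pairwise disjoint sets $P_j\subseteq N(j)$, $j\in U$, each of size $m$.
\end{lemma}

\section{Main results and proofs}\label{sec:main}

\subsection{Lasso case}

\begin{theorem}\label{thm:lasso}
Let $\X$ be an expander design of order $s$. With probability greater than $1-\eta$, for all $\lambda_\ell>\frac32\lambda_0$, every solution of \eqref{eq:lasso} satisfies
\begin{align*}
\norm{\beta^\ell-\beta^\star}_1&\leq\frac{2}{\frac23-\frac{\lambda_0}{\lambda_\ell}}\ \min_{\abs S\leq s}\Big[\lambda_\ell\abs S+\norm{\beta^\star_{S^c}}_1\Big],\\
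\norm{\X\beta^\ell-\X\beta^\star}_2&\leq\min_{1\leq\abs S\leq s}\Big[\frac92\,\lambda_\ell\sqrt{\abs S}+\frac{\norm{\beta^\star_{S^c}}_1}{2\sqrt{\abs S}}\Big].
\end{align*}
\end{theorem}

This contains \cite[Theorem 3.1]{dC14}, which assumes $\lambda_\ell>\frac53\lambda_0$ and $d,1/\varepsilon<p$. That theorem has $\frac35$ in place of $\frac23$, a factor $\frac{36}{25}$ in front of $\lambda_\ell\abs S$, and $(\frac{24}5,\frac56)$ in place of $(\frac92,\frac12)$. At $\lambda_\ell=10\lambda_0$ our leading factor is $60/17<4$, which gives Theorem~\ref{thm:intro} for \eqref{eq:lasso}.

\subsection{Proof of Theorem~\ref{thm:lasso}}\label{sec:proof}

Expansion enters only through the next lemma.

\begin{lemma}\label{lem:key}
For every $\gamma\in\R^p$ and every set $S$ of size $k\leq s$,
\[
\norm{\gamma_S}_1\leq\sqrt{\tfrac{11}{12}k}\;\norm{\X\gamma}_2+\tfrac16\norm\gamma_1.
\]
\end{lemma}

\begin{proof}
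Assume $k\geq1$. Replacing each right vertex by twelve copies preserves \eqref{eq:expansion} and $\norm{\X\gamma}_2$, so we may assume that $12$ divides $d$.

Let $U\supseteq S$ be the set of left vertices with more than $d/6$ neighbors in $N(S)$. If $U\setminus S$ contained $k$ vertices, they and $S$ would together have fewer than $dk+\frac56dk=\frac{11}{12}d\cdot2k$ neighbors, contrary to \eqref{eq:expansion}. Hence $\abs U<2s$, and Hall's theorem gives disjoint sets $P_j\subseteq N(j)$, $j\in U$, of size $\frac{11}{12}d$.

Let $u=\operatorname{sign}(\gamma_S)$, which vanishes outside $S$, and let $v=\sum_{j\in S}u_j\mathbf 1_{P_j}\in\{0,\pm1\}^n$. For every left vertex $j$,
\[
\big|(\Phi^\top v-du)_j\big|=\Big|\sum_{i\in N(j)}(v_i-u_j)\Big|\leq\frac d6.
\]
Indeed, if $j\in U$, the terms with $i\in P_j$ vanish, and the other $d/12$ terms have modulus at most $2$. If $j\notin U$, then $u_j=0$, and at most $d/6$ terms are nonzero, each of modulus $1$. Therefore
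\[
d\norm{\gamma_S}_1=\ip{du}{\gamma}\leq\ip{v}{\Phi\gamma}+\tfrac d6\norm\gamma_1.
\]
Since $\norm v_2^2\leq\frac{11}{12}dk$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Let $\varphi$ and $Q$ be the standard normal density and upper tail, and let $t=2\sqrt{\log p}$. Each coordinate of $\X^\top z$ is $\mathcal N(0,\sigma^2)$, so the event
\begin{equation}\label{eq:event}
\norm{\X^\top z}_\infty\leq\lambda_0
\end{equation}
fails with probability at most $2pQ(t)<2p\varphi(t)/t=\eta$. Suppose that it holds.

Fix $S$ of size $k\leq s$. Write $\lambda=\lambda_\ell$, $h=\beta^\ell-\beta^\star$, $x=\norm{\X h}_2$ and $\rho=\norm{\beta^\star_{S^c}}_1$. The triangle inequality on $S$ and on $S^c$ gives
\begin{equation}\label{eq:triangle}
\norm{\beta^\star}_1-\norm{\beta^\star+h}_1\leq2\norm{h_S}_1-\norm h_1+2\rho.
\end{equation}
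Comparing the values of the objective at $\beta^\ell$ and $\beta^\star$, we get
\begin{equation}\label{eq:basic}
\tfrac12x^2\leq\ip z{\X h}+\lambda\big(2\norm{h_S}_1-\norm h_1+2\rho\big).
\end{equation}
Now $\ip z{\X h}\leq\lambda_0\norm h_1$ by \eqref{eq:event}, and $\norm{h_S}_1\leq\sqrt k\,x+\frac16\norm h_1$ by Lemma~\ref{lem:key}. Substitute and complete the square:
\[
\tfrac12\big(x-2\lambda\sqrt k\big)^2+\big(\tfrac23\lambda-\lambda_0\big)\norm h_1\leq2\lambda(\lambda k+\rho).
\]
Both terms on the left are nonnegative. The second gives the $\ell_1$ bound. For $k\geq1$, the first gives
\[
x\leq2\lambda\sqrt k+2\sqrt{\lambda(\lambda k+\rho)}\leq4\lambda\sqrt k+\frac{\lambda k+\rho}{2\sqrt k}
\]
by the arithmetic--geometric mean inequality. This is the prediction bound.
\end{proof}

\subsection{Dantzig selector case}

The same lemma gives \cite[Theorem 3.4]{dC14}.

\begin{theorem}\label{thm:dantzig}
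Let $\X$ be an expander design of order $s$ and let $\lambda_{\mathrm d}>\frac32\lambda_0$. With probability greater than $1-\eta$, every solution of \eqref{eq:dantzig} satisfies
\begin{align*}
\norm{\beta^{\mathrm d}-\beta^\star}_1&\leq\frac{4}{\frac23-\frac{\lambda_0}{\lambda_{\mathrm d}}}\ \min_{\abs S\leq s}\Big[\frac{36}{25}\lambda_{\mathrm d}\abs S+\norm{\beta^\star_{S^c}}_1\Big],\\
\norm{\X\beta^{\mathrm d}-\X\beta^\star}_2&\leq\min_{1\leq\abs S\leq s}\Big[\frac{24}5\,\lambda_{\mathrm d}\sqrt{\abs S}+\frac{5\norm{\beta^\star_{S^c}}_1}{6\sqrt{\abs S}}\Big].
\end{align*}
\end{theorem}

\noindent Theorem~\ref{thm:introD} follows on taking $\lambda_0/\lambda_{\mathrm d}=2/9$.

\subsection{Proof of Theorem~\ref{thm:dantzig}}

Put $\lambda=\lambda_{\mathrm d}$, $r=\lambda_0/\lambda$ and $h=\beta^{\mathrm d}-\beta^\star$, and keep the notation $S,k,x,\rho$. Suppose that $\norm{\X^\top z}_\infty\leq\theta\lambda$ for some $\theta\leq1$. Then $\beta^\star$ is feasible, so the left side of \eqref{eq:triangle} is nonnegative. Lemma~\ref{lem:key} and the constraint in \eqref{eq:dantzig} give, respectively,
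\begin{equation}\label{eq:two}
\norm h_1\leq3\sqrt{\tfrac{11}{12}k}\;x+3\rho,\qquad
x^2\leq\ip z{\X h}+\lambda\norm h_1\leq(1+\theta)\lambda\norm h_1.
\end{equation}
The bound on $x^2$ implies $3\sqrt{11k/12}\,x\leq\frac12\norm h_1+\frac{33}8(1+\theta)\lambda k$. Hence
\begin{equation}\label{eq:Dl1}
\norm h_1\leq\tfrac{33}4(1+\theta)\lambda k+6\rho.
\end{equation}

Assume $r\leq5/9$; the range $5/9<r<2/3$ is treated in the next subsection. On the event \eqref{eq:event} we may take $\theta=r$. Then \eqref{eq:Dl1} implies the $\ell_1$ bound, because $(1+r)(\frac23-r)\leq\frac23$. Moreover, \eqref{eq:two} gives
\begin{equation}\label{eq:quad}
x^2\leq\tfrac{14}3\lambda\big(\sqrt k\,x+\rho\big).
\end{equation}
For $k\geq1$, combine this with $(x-\frac{16}3\lambda\sqrt k)^2\geq0$ to obtain $x\leq\frac{128}{27}\lambda\sqrt k+\frac79\rho/\sqrt k$. This implies the prediction bound.

\subsection{Noise control}

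Two cases remain: Theorem~\ref{thm:intro} without the factor $\frac12$, and Theorem~\ref{thm:dantzig} for $5/9<r<2/3$. The bounds of \cite{dC13}, with the constants used in \cite{dC14}, reach neither: they give a leading factor $5$ in the first case and require $r<1/5$ in the second. We recover both by projecting the noise, an idea taken from Dalalyan, Hebiri and Lederer \cite{DHL17}.

\begin{proposition}\label{prop:noise}
Fix a set $S$ of size $k$. With probability greater than $1-\eta$, we have $\norm{\X^\top z}_\infty\leq\frac32\lambda_0$ and
\begin{equation}\label{eq:projected}
\ip z{\X\gamma}\leq\lambda_0\big(\sqrt k\,\norm{\X\gamma}_2+\norm{\gamma_{S^c}}_1\big)\qquad\text{for all }\gamma\in\R^p.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the columns $\X_j$, $j\in S$. Take an orthonormal basis of this span together with the vectors $(\mathrm{Id}-\Pi)\X_j$, $j\notin S$. These are at most $p$ vectors of norm at most $1$. If all their inner products with $z$ lie in $[-\lambda_0,\lambda_0]$, then \eqref{eq:projected} follows from
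\[
\ip z{\X\gamma}=\ip{\Pi z}{\X\gamma}+\ip z{(\mathrm{Id}-\Pi)\X\gamma_{S^c}}.
\]
With $t=2\sqrt{\log p}$, the total probability of failure is thus at most $2p\,(Q(t)+Q(3t/2))$. This is less than $\eta$, since $\frac32a^2e^{-5a^2/8}\leq\frac{12}{5e}<1$ and so
\[
Q(t)+Q(3t/2)=\int_t^\infty\big(1+\tfrac32e^{-5a^2/8}\big)\varphi(a)\,da<\int_t^\infty(1+a^{-2})\varphi(a)\,da=\frac{\varphi(t)}t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro} without the factor $\frac12$]
The estimator now solves \eqref{eq:lasso} with parameter $\lambda=\lambda_\ell/2=5\lambda_0$. Choose $S$ to minimize $\lambda\abs S+\norm{\beta^\star_{S^c}}_1$ over $\abs S\leq s$, and call the minimum $R$. Inserting \eqref{eq:projected} in \eqref{eq:basic} gives
\[
\tfrac12x^2\leq\lambda\big(\tfrac15\sqrt k\,x+\tfrac95\norm{h_S}_1-\tfrac45\norm h_1+2\rho\big).
\]
By Lemma~\ref{lem:key}, $\frac12(x-2\lambda\sqrt k)^2+\frac\lambda2\norm h_1\leq2\lambda R$. Thus $\norm h_1\leq4R$ and, as $\lambda k\leq R$, also $x\leq4\sqrt{\lambda R}$. For every $T$ with $1\leq\abs T\leq s$, it follows that
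\[
x\leq8\lambda\sqrt{\abs T}+\frac R{2\sqrt{\abs T}}\leq\frac{17}4\lambda_\ell\sqrt{\abs T}+\frac{\norm{\beta^\star_{T^c}}_1}{2\sqrt{\abs T}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dantzig} for $5/9<r<2/3$]
Apply Proposition~\ref{prop:noise} to a set $S$ attaining the minimum in the prediction bound. On its event, \eqref{eq:Dl1} holds with $\theta=1$ for every set of size at most $s$. This gives the $\ell_1$ bound, since $4/(\frac23-r)>36$. Next, \eqref{eq:triangle} gives $\norm{h_{S^c}}_1\leq\frac12\norm h_1+\rho$. By \eqref{eq:two} and \eqref{eq:projected},
\[
x^2\leq\tfrac23\lambda\big(\sqrt k\,x+\rho\big)+\tfrac43\lambda\norm h_1\leq\tfrac{14}3\lambda\big(\sqrt k\,x+\rho\big).
\]
This is \eqref{eq:quad}, and the prediction bound follows as before.
\end{proof}

\section{Standard conditions}\label{sec:conditions}

\subsection{Universal distortion and compatibility}

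In the language of \cite{dC13}, Lemma~\ref{lem:key} is the universal distortion property. It improves the inequality $\norm{\gamma_S}_1\leq\frac65\sqrt k\,\norm{\X\gamma}_2+\frac15\norm\gamma_1$ of \cite{dC14}. If $\abs S\leq s$ and $\norm{\gamma_{S^c}}_1\leq c_0\norm{\gamma_S}_1$ with $c_0<5$, it gives
\[
\sqrt{\abs S}\,\norm{\X\gamma}_2\geq\frac{5-c_0}6\,\norm{\gamma_S}_1.
\]
The compatibility constant of \cite{vdGB09} is therefore at least $(5-c_0)/6$, compared with $(4-c_0)/6$ in \cite[Proposition 4.1]{dC14}.

\subsection{The two conventions}\label{sec:conventions}

Take $\beta^\star=0$. The $\ell_1$ bound with $S=\emptyset$ then asserts that $\beta^\ell=0$ with probability greater than $1-\eta$.

First delete the factor $\frac12$, and take $\X=\mathrm{Id}_p$ and $\lambda_\ell=\frac72\sigma\sqrt{\log p}$, as \cite[Theorem 3.1]{dC14} permits. Then $\beta^\ell\neq0$ exactly when $\norm z_\infty>\frac74\sigma\sqrt{\log p}$. This has probability $p^{-17/32+o(1)}$, which exceeds $\eta$ for large $p$. So the theorem with a general tuning parameter must be read with the normalization \eqref{eq:lasso}.

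Second, \cite[Proposition 3.6]{dC14} allows arbitrary correlations among the $z_i$. Take a disjoint union of stars of degree $d=p-1$, and let $z_1=\dots=z_n$. Then $\norm{\X^\top z}_\infty=\sqrt{p-1}\,\abs{z_1}$, so for $\lambda_\ell=20\sigma\sqrt{\log p}$ the lasso is nonzero with probability tending to one. Some restriction on the correlations is thus necessary. Our proofs apply unchanged to any centered Gaussian noise with covariance at most $\sigma^2\mathrm{Id}_n$, and the bounds of Theorem~\ref{thm:lasso} hold for every $z$ satisfying \eqref{eq:event}.

\section{Conclusions}

The oracle inequalities for expander designs follow from one fact: every sign pattern on $k\leq s$ coordinates is within $1/6$, in the supremum norm, of a vector $\X^\top w$ with $\norm w_2\leq\sqrt k$. A count of neighbors and a matching produce $w$. Since only \eqref{eq:expansion} is used, the results cover both random expanders and the explicit ones of \cite{GUV09}.

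\end{document}
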